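\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Optimal Selection without Objective Values\\ in Stochastic Weakly-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A portfolio method must decide which of its $K$ outputs to return, often using
only stochastic subgradients. We determine the cost of this decision. Selecting
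by Moreau stationarity takes a number of calls at least linear in $K$, even on
the line. Selecting by objective value is also possible, although no value is
ever observed, and its cost is governed by one electrical quantity $H$: half
the least worst-case commute time of a reversible walk between the candidates.
On every network with sub-Gaussian noisy differences along its edges, finding an
$\eps$-best candidate takes $\Theta(H\sigma^2\eps^{-2}\log(1/\delta))$ queries
for small $\eps$, with universal constants. This extends median elimination from
independent arms to all networks. Earlier general bounds pay a factor $\log K$
or a cover time. The proof rests on a covering theorem for Green functions that
holds on every network. It follows that selecting among $K$ points in $\R^d$
costs, in the worst case, as much as $1$, $\log K$, or $K^{1-2/d}$ pairwise
comparisons for $d=1$, $d=2$, or $d\ge3$. It also follows that the minimax error
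of \emph{global} weakly-convex minimization from $T$ light-tailed stochastic
subgradients has exact order $T^{-1/2}$, $(\log T/T)^{1/2}$, or $T^{-2/(d+2)}$,
respectively.
\end{abstract}

\section{Introduction}

Adaptive methods for stochastic weakly-convex optimization often run several
schedules and keep one output. In the CARP-KL portfolio of \citet{carp}, which
competes with the Kurdyka--\L ojasiewicz (KL) restart schedules of \citet{erda},
each of $K$ candidates receives its own stationarity certificate. With $T$
oracle calls and failure probability $\delta$, this separates candidates at
resolution
\[
  L\sqrt{K\log(K/\delta)/T}.
\]
Those authors observe that this last step is a principal loss at finite budgets,
and they ask for cheaper certificates and for information-theoretic limits. They
set aside selection by objective value because the oracle returns no values.

We study selection as a problem in its own right. Differences of values are
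observable: one subgradient at a random point of a segment gives an unbiased
estimate of the difference between its endpoints. The candidates are therefore
vertices of a network whose edges can be measured, and a measurement on one edge
informs many comparisons. The question is how many measurements it takes to
find a nearly best vertex.

We answer this question for every network. The algorithm, \emph{SPLICE},
estimates each candidate through its electrical flow to a root. It then
remeasures the part of that flow nearest the current leader and splices the new
measurements into the old estimate.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{The complexity of selection on every network.}
Finding a nearly best candidate costs, up to a universal constant, as much as a
fixed experiment that estimates any \emph{one} difference between candidates
(Theorem~\ref{thm:network}). No union bound over candidates is paid.

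\item \textbf{A covering theorem for Green functions.}
On any network, the Green functions truncated at their level sets around a fixed
point form a family with universal polynomial covering numbers
(Lemma~\ref{lem:cover}). No doubling, degree, or Harnack assumption is needed.

\item \textbf{Sharp rates for the subgradient oracle.}
In each fixed dimension we obtain matching bounds for every candidate set
(Theorem~\ref{thm:euclid}), for the worst set of $K$ candidates
(Corollary~\ref{cor:K}), and for global minimization (Theorem~\ref{thm:global}),
including the logarithm in the critical dimension two.
\end{enumerate}

\section{Related Work and Positioning}

\paragraph{Best-arm identification.}
For $K$ independent arms, median elimination finds an $\eps$-best arm with
$O(K\eps^{-2}\log(1/\delta))$ samples \citep{evendar}, and this is optimal
\citep{mannor}. Independent arms form a star network. A general network is a
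transductive linear bandit, for which experimental design gives
$O(H\eps^{-2}\log(K/\delta))$ \citep{soare,fiez}. \citet{katz} replace the union
bound by a squared Gaussian width. When lengths are one and all vertices are
candidates, that quantity is comparable to a cover time \citep{dlp}.

\paragraph{Resistance and random walks.}
Effective resistance determines commute times \citep{chandra} and controls
estimation from pairwise comparisons \citep{hendrickx}. Cover times can exceed
commute times by a logarithmic factor, as they do for simple random walk on
stars and planar grids. \citet{wilson} replaced a cover time by a hitting time in
a different problem, the sampling of spanning trees. That result suggested ours,
although our proof does not use it. We borrow the device of treating edges as
intervals from the study of the Gaussian free field \citep{lupu}.

\paragraph{Optimization without values.}
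Random points on segments are a known way to estimate differences from
subgradients \citep{zhang,cutkosky}. With exact oracles in fixed dimension,
\citet{zhou} study stationarity from gradients alone and \citet{ou} from values
and gradients. Global minimization is well understood for exact oracles
\citep{ny} and for noisy values; see \citet{wang}.

\paragraph{Positioning of SPLICE.}
Our lower bounds use the standard change of measure \citep{kaufmann}. To our
knowledge, the matching upper bound and the covering theorem behind it are new.
They are specific to networks. For linear bandits on the Euclidean ball, the
analogue of $H$ has order $d$, whereas selection needs order $d^2/\eps^2$ samples
\citep{shamir}.

\section{Setting and Why Selection Is Nontrivial}

Let $X\subseteq\R^d$ be closed and convex, and let $f=g+\iota_X$ with $g$
$\rho$-weakly convex. A call at $x\in X$ returns an independent sample
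$G(x,\xi)$ with mean $\bar G(x)\in\partial g(x)$. Unless stated otherwise we
assume
\begin{equation}
  \|\bar G(x)\|\le L,\qquad
  \E e^{\langle v,\,G(x,\xi)-\bar G(x)\rangle}\le e^{L^2\|v\|^2/2}
  \quad\text{for all }v\in\R^d.
  \tag{SG}\label{eq:SG}
\end{equation}
This holds whenever $\|G\|\le L$ almost surely. We also record what holds under
the condition used by \citet{carp},
\begin{equation}
  \E\|G(x,\xi)\|^2\le L^2.
  \tag{O}\label{eq:O}
\end{equation}
For $P\subseteq X$, let $T^\star(P;\eps,\delta)$ be the least budget with which a
randomized adaptive algorithm returns $\hat u\in P$ such that
\[
  \Prob\bigl(f(\hat u)\le\min\nolimits_Pf+\eps\bigr)\ge1-\delta
\]
on every admissible instance. Throughout, $0<\delta\le1/3$ and finite candidate
sets have $K=|P|\ge2$. The letters $c_0,C,C_0$ denote universal constants, and
$c_d,C_d$ depend only on $d$. We write $\osc_Ph=\max_Ph-\min_Ph$.

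\paragraph{Networks.}
A network is a finite connected graph $(V,E)$ with oriented edges
$e=(e^-,e^+)$, lengths $\ell_e>0$, and candidates $P\subseteq V$. Write
$\nabla_eh=h(e^+)-h(e^-)$. The objective is an arbitrary $f:V\to\R$. Queries at
$e$ return independent copies of $\nabla_ef+\ell_e\zeta_e$, where
$\E e^{s\zeta_e}\le e^{\sigma^2s^2/2}$ for all $s$. We define $T^\star$ as above.

For conductances $c\in(0,\infty)^E$, the energy and the effective resistance are
\[
  \cE_c(h)=\sum_ec_e(\nabla_eh)^2,\qquad
  R_c(u,v)=\sup_{\cE_c(h)\le1}\,(h(u)-h(v))^2.
\]
The complexity parameter is
\begin{equation}
  H=\inf_c\Bigl(\sum_ec_e\ell_e^2\Bigr)\max_{u,v\in P}R_c(u,v).
  \label{eq:H}
\end{equation}
Allowing some zero conductances does not change the infimum. If crossing $e$
takes time $\ell_e^2$, twice the product in \eqref{eq:H} is the largest commute
time between candidates for the walk with conductances $c$ \citep{chandra}.
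For finite $P\subset\R^d$, let $H(P)$ be the value for the complete graph on $P$
with Euclidean lengths. For example, if $P$ lies on a curve of length $\ell$,
joining consecutive points with $c_e=1/\ell_e$ gives $H(P)\le\ell^2$ for every
$K$ and $d$.

\subsection{Why selection is nontrivial}

Sampling edges in proportion to $c_e\ell_e^2$ estimates any fixed difference to
accuracy $\eps$ with about $H\sigma^2/\eps^2$ queries. Three obstacles separate
this from selection.

First, some of the $K$ estimates will be badly wrong, and the empirical leader
tends to be one of them. Second, elimination need not make the problem cheaper.
After half the points of a planar grid are discarded, the survivors may have
essentially the same $H$, so the geometric series behind median elimination is
lost. Third, an error can sit anywhere between a candidate and the root.
Repairing it means remeasuring a neighborhood of unknown size, and the
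neighborhoods of all misleading candidates might together fill the network.

\section{SPLICE}
\label{sec:alg}

\paragraph{Green functions.}
Choose conductances and scale them so that
\[
  \max_{u,v\in P}R_c(u,v)=1,\qquad \sum_ec_e\ell_e^2\le2H.
\]
Fix a root $o\in P$ and subtract a constant so that $f(o)=0$. Regard each edge
$e$ as an interval of length $1/c_e$. Let $\cH$ be the space of continuous
piecewise-linear functions on the resulting metric graph that vanish at $o$,
with inner product $\langle h_1,h_2\rangle=\int h_1'h_2'$. The Green function
$\varphi_x\in\cH$ of a point $x$ is defined by $\langle\varphi_x,h\rangle=h(x)$
for all $h\in\cH$. It satisfies $\varphi_x(y)=\varphi_y(x)$ and
\[
  0\le\varphi_u\le\varphi_u(u)=\|\varphi_u\|^2=R_c(u,o)\le1
  \qquad(u\in P).
\]
The \emph{$u$-height} of an edge $e$ is $\max\{\varphi_u(e^-),\varphi_u(e^+)\}$.

\paragraph{Layers of samples.}
Let $\tau=(128C_0\sigma/\eps)^2$, with $C_0$ from \eqref{eq:dudley}. Layer
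$k\ge0$ reserves $n_{k,e}=\lceil16^k\tau c_e\ell_e^2\rceil$ samples at edge $e$.
A reserved sample costs a query only when it is drawn. Layer $k$ has at most
$16^kN$ samples, where $N=2\tau H+|E|$. Let $Y_{k,e}$ be the average of the
layer-$k$ samples at $e$, and set
\[
  I_k(h)=\sum_ec_e(\nabla_eh)\,Y_{k,e}.
\]
If $f$ is extended linearly along edges, then $\E I_k(h)=\langle h,f\rangle$. In
particular $\E I_k(\varphi_u)=f(u)$.

\paragraph{Spliced estimates.}
A \emph{splice} for $u$ is a sequence $0=t_0\le t_1\le\cdots$ that eventually
equals $\varphi_u(u)$. Its estimate is
\[
  \hat f(u;t)=\sum_{k\ge0}I_k\bigl(\varphi_u\wedge t_{k+1}-\varphi_u\wedge t_k\bigr).
\]
The $k$th term involves only edges of $u$-height greater than $t_k$. The splice
is \emph{available} if, for every $k$, all layer-$k$ samples on those edges have
been drawn. The \emph{score} of $u$ is the largest estimate among its available
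splices.

\begin{figure}[ht]\small
\noindent\textbf{Algorithm 1: SPLICE at constant confidence}\par\smallskip\hrule\smallskip
1. Draw all of layer $0$.\\
2. For $s=1,\dots,J$, where $J=\lceil88N\rceil$:\\
\hspace*{1.5em}(a) Let the leader $u_s$ be a candidate of least score.\\
\hspace*{1.5em}(b) Independently choose $k_s\ge1$ with $\Prob(k_s=k)=2^{-k}$.\\
\hspace*{1.5em}(c) Among the undrawn samples of layer $k_s$, if any, draw one
whose edge has greatest $u_s$-height.\\
3. Return $u_s$ for a uniformly random $s\in\{1,\dots,J\}$.
\smallskip\hrule
\end{figure}

\paragraph{Call accounting.}
Ties are broken by fixed orders. After Step~1 every candidate has an available
splice, namely $t_1=\varphi_u(u)$. The algorithm makes at most
$N+J=O(H\sigma^2/\eps^2+|E|)$ queries. Appendix~\ref{app:splice} amplifies its
confidence.

\section{Main Results}

For a point $x$ of the metric graph, define
\[
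  \Phi_x=\{\varphi_u\wedge t:\ u\in P,\ 0\le t\le\varphi_u(x)\}.
\]
These are the outer parts of the Green functions, cut at level sets that
surround $x$.

\begin{lemma}[Covering of Green functions]
\label{lem:cover}
On every network normalized as in Section~\ref{sec:alg}, for every $x$ and
$0<r\le1$, the set $\Phi_x$ is covered by at most $(16/r)^{18}$ balls of radius
$r$ in $\cH$.
\end{lemma}

The full family $\{\varphi_u\}$ admits no such bound: on a star, its members are
orthogonal.

\begin{theorem}[Selection on every network]
\label{thm:network}
For every network and all $\eps,\sigma>0$,
\[
  c_0\,\frac{H\sigma^2}{\eps^2}\log\frac1\delta
  \ \le\ T^\star(P;\eps,\delta)\ \le\
  C\Bigl(\frac{H\sigma^2}{\eps^2}+|E|\Bigr)\log\frac1\delta .
\]
\end{theorem}

The term $|E|$ comes from rounding sample sizes. It disappears for the
subgradient oracle.

\begin{theorem}[Selection from stochastic subgradients]
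\label{thm:euclid}
Let $P\subseteq X$ be finite and $\rho>0$. Under \eqref{eq:SG},
\[
  \frac{c_0}{d}\,\frac{H(P)L^2}{\eps^2}\log\frac1\delta
  \ \le\ T^\star(P;\eps,\delta)\ \le\
  C\,\frac{H(P)L^2}{\eps^2}\log\frac1\delta .
\]
The upper bound holds for every $\eps>0$, by an algorithm that does not use
$\rho$. The lower bound holds for $\eps\le\eps_0(P,L,\rho)$. Under \eqref{eq:O},
the upper bound holds with $\log(K/\delta)$ in place of $\log(1/\delta)$, and the
lower bound holds with $d^2$ in place of $d$.
\end{theorem}

In fixed dimension the bounds under \eqref{eq:O} therefore match whenever
$\delta\le1/K$. For $n\ge1$, put
\[
  \omega_1(n)=1,\qquad \omega_2(n)=\log(2n),\qquad
  \omega_d(n)=n^{d-2}\quad(d\ge3).
\]

\begin{corollary}[Worst-case portfolios]
\label{cor:K}
Every set $P$ of at most $K$ points in $X=[0,D]^d$ satisfies
\[
  T^\star(P;\eps,\delta)\le
  C_d\Bigl(\frac{LD}{\eps}\Bigr)^2\omega_d(K^{1/d})\log\frac1\delta .
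\]
For some such $P$ and all sufficiently small $\eps$, the reverse inequality holds
with $c_d$ in place of $C_d$.
\end{corollary}

Selection by stationarity behaves differently. Let
$S(x)=\|\nabla f_{1/(2\rho)}(x)\|$ be the Moreau stationarity measure
\citep{davis}.

\begin{proposition}[Selection by stationarity]
\label{prop:stat}
For $d=1$, $K\ge2$, $\rho>0$, and $\eps\le L/2$, there is a set $P$ of $K$ points
in an interval $X$ for which achieving $S(\hat u)\le\min_PS+\eps$ with
$\hat u\in P$ and probability $2/3$ requires at least $KL^2/(36\eps^2)$ calls.
\end{proposition}

Thus the factor $K$ in the CARP-KL resolution cannot be removed for arbitrary
candidates. Selection by value, in contrast, is cheap enough that a portfolio of
local runs becomes an optimal global method.

\begin{theorem}[Global minimization]
\label{thm:global}
Let $X=[0,D]^d$, $0<\eps\le LD/3$, and $\rho\in(0,\infty]$, where $\rho=\infty$
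means that the modulus is unrestricted. Under \eqref{eq:SG},
\[
  T^\star(X;\eps,1/3)\ \asymp_d\ \Bigl(\frac{LD}{\eps}\Bigr)^2\omega_d(n),
  \qquad
  n=1+\min\Bigl\{\frac{LD}{\eps},\ D\sqrt{\frac\rho\eps}\Bigr\}.
\]
\end{theorem}

\section{Proof Ideas and Rate Comparison}

Call a vertex $x$ noisy in layer $k$ if that layer makes a large error somewhere
on $\Phi_x$. By Lemma~\ref{lem:cover} and chaining, each fixed vertex is unlikely
to be noisy, however many candidates surround it. This fact is used twice.

First, the best candidate is probably noisy in no layer. All its splices are
then accurate, so no data-dependent choice of splice can spoil its score.

Second, every candidate has an accurate splice: follow its level sets inward
from the root, and change layers whenever the accumulated error reaches a
tolerance. This splice uses layer $k$ only next to vertices that were noisy in
all earlier layers. The samples needed by \emph{all} these splices therefore
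form a small set. The algorithm cannot see that set. However, while the leader's
accurate splice is unavailable, the next sample in some layer belongs to it. So
few steps have a misleading leader.

Table~\ref{tab:rates} lists the resulting rates. For $d\ge3$ and unrestricted
$\rho$, the rate $T^{-1/d}$ is the classical rate of Lipschitz minimization with
an \emph{exact} oracle \citep{ny}. In that case, losing the values and adding
gradient noise costs only a constant factor. For comparison, KL restart with
exponent $\theta$ reduces the envelope gap at rate $T^{-1/(4\theta-1)}$ in any
dimension \citep{erda}. On a cube, Theorem~\ref{thm:global} is polynomially
faster for $\theta>3/4$ when $d\le2$, and for $\theta>7/8$ when $d=3$, without
any KL assumption.

\begin{table}[ht]
\caption{Exact order of the objective error after $T$ calls, at constant
confidence, as $T\to\infty$ with $L,D,d$ fixed.}
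\label{tab:rates}
\centering\small
\begin{tabular}{@{}lccc@{}}
\toprule
Task & $d=1$ & $d=2$ & $d\ge3$\\
\midrule
Best of $K$ candidates & $T^{-1/2}$ & $(\log K/T)^{1/2}$ & $K^{1/2-1/d}\,T^{-1/2}$\\
Global minimum, fixed $\rho$ & $T^{-1/2}$ & $(\log T/T)^{1/2}$ & $T^{-2/(d+2)}$\\
Global minimum, unrestricted $\rho$ & $T^{-1/2}$ & $(\log T/T)^{1/2}$ & $T^{-1/d}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Limitations and Conclusion}

The cost of selecting a nearly best candidate from noisy differences is an
optimized commute time. This gives sharp rates for selection and for global
minimization from stochastic subgradients in every fixed dimension.

Two gaps remain. Removing $\log K$ uses light tails, and we do not know whether
a second moment suffices. For a given Euclidean candidate set, our bounds differ
by a factor of order $d$, because SPLICE reads one direction of each subgradient.
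Our results concern the selection step and do not determine the total overhead
of adapting to KL geometry. The constants are not optimized, and we report no
experiments.

\clearpage
\appendix
\section*{Supplementary Analysis}

\section{Covering of Green Functions}

This appendix proves Lemma~\ref{lem:cover}. The idea is that any large set of
candidates surrounding one point contains a large subset whose Green functions
nearly dominate a common potential.

\subsection{Potentials}

For $h\in\cH$, let $\nu_h(x)$ be minus the sum of the slopes of $h$ in the
directions leaving $x$. It is nonzero at finitely many points and sums to zero.
Integration by parts gives
\[
  \langle h,\tilde h\rangle=\sum_{x\ne o}\nu_h(x)\tilde h(x).
\]
Call $h$ a \emph{potential} if $\nu_h\ge0$ away from $o$. Its \emph{mass} is
$\sum_{x\ne o}\nu_h(x)=-\nu_h(o)$. Potentials are exactly the nonnegative
combinations of Green functions. We use three elementary facts.
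\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=1pt]
\item If $\nu_h$ vanishes outside a finite set containing $o$, then $h$ attains
its maximum and minimum on that set. This is the maximum principle.
\item If $h$ is a potential and $t>0$, then $h\wedge t$ is a potential of the
same mass. Indeed, where $h=t$ all outgoing slopes of $h\wedge t$ are
nonpositive. Elsewhere $h\wedge t$ is locally constant or locally equal to $h$,
and the latter holds near $o$.
\item For $0\le s\le t$, the derivative of $b=h\wedge t-h\wedge s$ equals $h'$ or
$0$ almost everywhere, so $\|b\|^2=\langle h,b\rangle$. In particular,
$\|\varphi_x\wedge t-\varphi_x\wedge s\|^2\le t-s$.
\end{enumerate}

\subsection{A clustering lemma}

\begin{lemma}
\label{lem:cluster}
Let $0<\gamma\le t\le1$, and let $U\subseteq P$ be nonempty with $\varphi_x\ge t$
on $U$. There are $W\subseteq U$ with $|W|\ge2^{-10}\gamma^4|U|$ and potentials
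$\psi_u$, $u\in W$, such that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\psi_u$ is a nonnegative combination of $\{\varphi_v:v\in U\}$ with mass
in $[1-\gamma,1]$;
\item $\psi_u\le\varphi_u$ everywhere;
\item $\|\psi_u-\psi_v\|\le\gamma$ for all $u,v\in W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=|U|$ and note that $o\notin U$. The matrix
$\Gamma=(\varphi_u(v)/n)_{u,v\in U}$ is positive semidefinite, and $\tr\Gamma\le1$.

\emph{Killing on $U$.}
For $\Lambda>0$, let $\chi_u$ minimize
$\|h\|^2+\frac\Lambda n\sum_{v\in U}h(v)^2-2h(u)$ over $\cH$. The minimizer is
linear on edges and unique. Replacing $h$ by $|h|$ does not increase the
objective, so $\chi_u\ge0$. Set $M_{uv}=\frac\Lambda n\chi_u(v)$. The optimality
condition reads
\begin{equation}
  \varphi_u=\chi_u+\psi_u,\qquad \psi_u=\sum_{v\in U}M_{uv}\varphi_v.
  \label{eq:resolvent}
\end{equation}
Hence $\psi_u\le\varphi_u$ and $0\le M_{uv}\le\Lambda/n$. Evaluating
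\eqref{eq:resolvent} on $U$ gives $M=\Lambda\Gamma(I+\Lambda\Gamma)^{-1}$, which
is symmetric.

The function $m=\frac\Lambda n\sum_{v\in U}\chi_v$ has $m(u)=\sum_vM_{uv}$, the
mass of $\psi_u$. It is the unique minimizer of
\[
  \|h\|^2+\frac\Lambda n\sum_{v\in U}(1-h(v))^2,
\]
and the minimum equals $\frac\Lambda n\sum_v(1-m(v))$. Truncating at $1$ shows
that $m\le1$. The competitor $(\varphi_x\wedge t)/t$ equals $1$ on $U$ and has
energy at most $1/t$ by (F3). Therefore
\begin{equation}
  \frac1n\sum_{v\in U}(1-m(v))\le\frac1{\Lambda t}\le\frac1{\Lambda\gamma}.
  \label{eq:mass}
\end{equation}

\emph{Two killing rates.}
Define $M$ and $\psi_u$ using $\Lambda=8/\gamma^2$, and let $M'$ be the matrix
for $\Lambda'=512/\gamma^4$. Give the ordered pair $(u,v)$ the weight
$M'_{uv}/n$. By \eqref{eq:mass} for $\Lambda'$, the total weight is at least
$7/8$. By \eqref{eq:mass} for $\Lambda$, at most $n/8$ of the $\psi_v$ have mass
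below $1-\gamma$. Since $M'$ has row and column sums at most $1$, pairs with such
a $v$ weigh at most $1/8$ in total.

The Gram matrix of the $\psi_u$ is $nM\Gamma M$. Summing over the eigenvalues
$\lambda$ of $\Gamma$,
\begin{align*}
  \frac1n\sum_{u,v}M'_{uv}\|\psi_u-\psi_v\|^2
  &\le2\tr\bigl[(I-M')M\Gamma M\bigr]
  =2\sum_\lambda\frac{\lambda}{1+\Lambda'\lambda}
    \Bigl(\frac{\Lambda\lambda}{1+\Lambda\lambda}\Bigr)^2\\
  &\le\frac{2}{\Lambda'}\sum_\lambda\Lambda\lambda\le\frac{\gamma^2}{32}.
\end{align*}
So pairs with $\|\psi_u-\psi_v\|>\gamma/2$ also weigh at most $1/8$. The
remaining pairs weigh more than $1/2$, and each weighs at most $\Lambda'/n^2$.
Some $u$ therefore has at least $n/(2\Lambda')=2^{-10}\gamma^4n$ remaining
partners $v$. Take these as $W$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

Fix $0<\gamma\le t\le1$ and a nonempty $U\subseteq P$ with $\varphi_u(x)\ge t$
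for all $u\in U$. By symmetry, $\varphi_x\ge t$ on $U$. We apply
Lemma~\ref{lem:cluster} twice, and use $|h(u)|\le\|h\|$ for $u\in P$.

\emph{First application.}
Obtain $W\subseteq U$ and the potentials $\psi_u$. By (i), (F3), and
Cauchy--Schwarz,
\[
  t(1-\gamma)\le\langle\psi_u,\varphi_x\wedge t\rangle\le\sqrt t\,\|\psi_u\|.
\]
Since $\psi_u$ is a potential and $\varphi_u\ge\psi_u$, we get
$\psi_u(u)=\langle\psi_u,\varphi_u\rangle\ge\|\psi_u\|^2\ge t-2\gamma$. By (ii)
and (iii),
\begin{equation}
  \varphi_v(u)\ge\psi_v(u)\ge t-3\gamma\qquad(u,v\in W).
  \label{eq:clique}
\end{equation}

\emph{Second application.}
Apply the lemma to $W$, obtaining $W'\subseteq W$ and potentials $\tilde\psi_u$.
Fix $u\in W'$ and put $b=\tilde\psi_u\wedge t$. By (i) and \eqref{eq:clique},
$\tilde\psi_u\ge t-4\gamma$ on $W$. Then (F3) gives
\[
  \|b\|^2=\langle\tilde\psi_u,b\rangle\ge t-5\gamma.
\]
Let $v\in W'$. By (iii), $|\tilde\psi_u-\tilde\psi_v|\le\gamma$ on $W$, and hence
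everywhere by (F1). Together with (ii), this yields
$\varphi_v\wedge t\ge b-\gamma$. By (F2), $b$ is a potential of mass at most $1$,
so $\langle b,\varphi_v\wedge t\rangle\ge\|b\|^2-\gamma$. Consequently
\[
  \|\varphi_v\wedge t-b\|^2\le t-\|b\|^2+2\gamma\le7\gamma .
\]

\emph{Counting.}
The functions $\varphi_v\wedge t$, $v\in W'$, are thus at mutual distance less
than $6\sqrt\gamma$. If the functions indexed by $U$ are $6\sqrt\gamma$-separated,
then $|W'|=1$ and $|U|\le2^{20}\gamma^{-8}$. By (F3), rounding a level down to a
multiple of $\gamma$ moves an element of $\Phi_x$ by at most $\sqrt\gamma$. Take
a maximal separated set at each of the at most $1/\gamma$ positive levels, and
add the zero function. This covers $\Phi_x$ at radius $7\sqrt\gamma$ with at most
$2^{21}\gamma^{-9}$ balls. For $\gamma=(r/7)^2$, this number is at most
$(16/r)^{18}$. \qed

\section{Analysis of SPLICE}
\label{app:splice}

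This appendix proves the upper bound in Theorem~\ref{thm:network}. We may
generate all reserved samples in advance and reveal them as they are drawn.

\subsection{Noisy vertices}

Let $\eta_k(h)=I_k(h)-\langle h,f\rangle$. The error $Y_{k,e}-\nabla_ef$ is
sub-Gaussian with variance proxy at most $\sigma^2/(16^k\tau c_e)$. Cauchy--Schwarz
on each edge gives $\cE_c(h)\le\|h\|^2$. Hence $\eta_k(h)$ has variance proxy at
most $\sigma^2\|h\|^2/(16^k\tau)$.

The process $\eta_k$ is linear, and $\Phi_x$ lies in the unit ball and contains
$0$. Dudley's inequality \citep[Section~8.1]{vershynin} bounds the expected
supremum of a sub-Gaussian process by a constant times the integral of the
square root of its metric entropy. With Lemma~\ref{lem:cover}, it gives a
universal $C_0$ such that
\begin{equation}
  \E\sup_{h\in\Phi_x}|\eta_k(h)|\le\frac{C_0\sigma}{4^k\sqrt\tau}
  =\frac{4^{-k}\eps}{128}.
  \label{eq:dudley}
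\end{equation}
Put $\eps_k=2^{-k}\eps/8$, so that $\sum_{k\ge0}2\eps_k=\eps/2$. Call a vertex
$x$ \emph{$k$-noisy} if $\sup_{\Phi_x}|\eta_k|\ge\eps_k$. By Markov's inequality
this has probability at most $2^{-k}/16$. Let $B_k$ be the set of edges having an
endpoint that is $j$-noisy for every $j<k$. The layers are independent, so
\begin{equation}
  \Prob(e\in B_k)\le2\cdot16^{-k}\,2^{-k(k-1)/2}.
  \label{eq:Bk}
\end{equation}

\subsection{Accurate splices}

Every splice satisfies
\begin{equation}
  \hat f(u;t)-f(u)=\sum_{k\ge0}
  \bigl[\eta_k(\varphi_u\wedge t_{k+1})-\eta_k(\varphi_u\wedge t_k)\bigr].
  \label{eq:error}
\end{equation}
Fix a best candidate $u^\star$. With probability at least $7/8$, it is $k$-noisy
for no $k$. Call this event $\mathcal A$. All truncations of $\varphi_{u^\star}$
belong to $\Phi_{u^\star}$. So on $\mathcal A$, the score of $u^\star$ never
exceeds $f(u^\star)+\eps/2$.

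For each $u\in P$ we define a \emph{reference splice}, used only in the analysis.
Set $t_0(u)=0$. Let $t_{k+1}(u)$ be the first $t\in[t_k(u),\varphi_u(u)]$ with
\[
  |\eta_k(\varphi_u\wedge t)-\eta_k(\varphi_u\wedge t_k(u))|=2\eps_k,
\]
or $\varphi_u(u)$ if there is none. By continuity in $t$, the $k$th term of
\eqref{eq:error} then has absolute value at most $2\eps_k$.

Suppose a vertex $x$ has $\varphi_u(x)>t_k(u)$. For each $j<k$ we have
$t_{j+1}(u)<\varphi_u(u)$, so the displayed equality was reached in layer $j$.
Both truncations involved lie in $\Phi_x$, and therefore $x$ is $j$-noisy. Thus
\begin{equation}
  \text{every edge of $u$-height greater than $t_k(u)$ belongs to $B_k$.}
  \label{eq:envelope}
\end{equation}
Taking $x=u$ also shows that $t_k(u)=\varphi_u(u)$ for some $k$, almost surely.
The reference splice is therefore a splice, and its error is at most $\eps/2$.

\subsection{Counting misleading steps}

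For $k\ge1$, call step $s$ \emph{$k$-deficient} if, at its start, some edge of
$u_s$-height greater than $t_k(u_s)$ has an undrawn layer-$k$ sample. Let $D_k$
count these steps. If step $s$ is $k$-deficient and $k_s=k$, then by
\eqref{eq:envelope} the algorithm draws a new layer-$k$ sample on an edge of
$B_k$. Deficiency is determined by the reserved samples and $k_1,\dots,k_{s-1}$,
and $k_s$ is independent of these. Hence
\[
  2^{-k}\,\E D_k\le\sum_en_{k,e}\Prob(e\in B_k)\le2N\,2^{-k(k-1)/2},
\]
by \eqref{eq:Bk}. Summing over $k$ gives
\[
  \sum_{k\ge1}\E D_k\le2N\sum_{k\ge1}2^{k-k(k-1)/2}\le11N.
\]
The step chosen for output is therefore deficient with probability at most
$11N/J\le1/8$.

At a step that is not deficient, the leader's reference splice is available. On
$\mathcal A$ we then have
\[
  f(u_s)-\eps/2\le\operatorname{score}(u_s)
  \le\operatorname{score}(u^\star)\le f(u^\star)+\eps/2.
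\]
So Algorithm~1 succeeds with probability at least $3/4$.

\subsection{Confidence amplification}

Run $r=\lceil\log_4(2/\delta)\rceil$ independent copies at accuracy $\eps/2$.
With probability at least $1-\delta/2$, one output is $\eps/2$-best. Draw one
fresh complete layer $0$ with $\tau=32\sigma^2\log(4r/\delta)/\eps^2$. By a union
bound over the $r$ outputs, all their estimates $I_0(\varphi_u)$ are within
$\eps/4$ of $f(u)$ with probability at least $1-\delta/2$. Return the output with
the least estimate. It is $\eps$-best on both events, and the total cost is
$O((H\sigma^2/\eps^2+|E|)\log(1/\delta))$. \qed

\section{Upper Bounds for the Subgradient Oracle}

\subsection{Segments as edges}

Let $x,y\in X$ and $\ell=\|y-x\|$. The function $s\mapsto g(x+s(y-x))$ is weakly
convex on $[0,1]$. At each $s$ it has the subgradient
$\langle\bar G(x+s(y-x)),y-x\rangle$, which lies in $[-L\ell,L\ell]$. It is
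therefore Lipschitz and is the integral of these subgradients. So $f$ is
$L$-Lipschitz on $X$, and for $s$ uniform on $[0,1]$,
\[
  \E\langle G(x+s(y-x),\xi),\,y-x\rangle=f(y)-f(x).
\]
Under \eqref{eq:SG}, condition on $s$ and then apply Hoeffding's lemma to the
conditional mean. This shows that one oracle call simulates an edge query with
$\sigma^2=2L^2$. Under \eqref{eq:O}, the response has variance at most
$L^2\ell^2$.

\begin{lemma}[Removing vertices and edges]
\label{lem:reduce}
Let $P\subset\R^d$ be finite.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Suppose a network with candidates $P$ has its vertices placed in $\R^d$ and
lengths at least the Euclidean ones. Then its parameter $H$ is at least $H(P)$.
\item Some network on $P$ with Euclidean lengths and at most $4K$ edges has
$H\le18H(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Euclidean lengths, $\sum_ec_e\ell_e^2$ is the sum of the energies of the $d$
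coordinate functions.

(a) Minimize the energy over the values at vertices outside $P$. The result is
the energy of a network on $P$, by the star--mesh transformation. Resistances
between candidates are unchanged, and the coordinate energies do not increase.

(b) Choose $c$ within a factor $2$ of the infimum. By \citet[Theorem~1.1]{bss},
every weighted graph on $K$ vertices has a reweighted subgraph $c'$ with at most
$4K$ edges and $\cE_c\le\cE_{c'}\le9\cE_c$. Resistances do not increase, and
coordinate energies grow by at most a factor $9$.
\end{proof}

\subsection{Upper bounds in Theorem~\ref{thm:euclid}}

Let $P'$ be a maximal $r$-separated subset of $P$, where $r=\eps/(2L)$. It
suffices to find an $\eps/2$-best point of $P'$. If $|P'|=1$, no query is needed.
Otherwise $H(P')\le H(P)$ by Lemma~\ref{lem:reduce}(a).

If conductances on $P'$ have largest resistance $R$, the total conductance at
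each vertex is at least $1/R$. Hence $\sum_ec_e\ell_e^2\ge|P'|r^2/(2R)$, which
gives
\[
  |P'|\le2H(P')/r^2\le8H(P)L^2/\eps^2.
\]
Apply Theorem~\ref{thm:network} to the network on $P'$ from
Lemma~\ref{lem:reduce}(b). The last inequality absorbs the term $|E|$.

Under \eqref{eq:O}, use layer $0$ of the same network with $\tau=64L^2/\eps^2$.
Each $I_0(\varphi_u)$ has variance at most $\eps^2/64$, so it is within $\eps/4$
of $f(u)$ with probability at least $3/4$. Medians of $O(\log(K/\delta))$
independent copies are this accurate for all candidates at once, with
probability at least $1-\delta$. Return the candidate with the least median. \qed

\subsection{Upper bounds in Corollary~\ref{cor:K} and Theorem~\ref{thm:global}}

Divide $[0,D]^d$ into $m^d$ equal cells, where $m=\lceil K^{1/d}\rceil$. Join
centers of adjacent cells, and join each candidate to the center of its cell.
Give every edge conductance $1$ and length $\sqrt d\,D/m$. Then
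$\sum_ec_e\ell_e^2\le C_dD^2m^{d-2}$. The resistance diameter of the grid of side
$m$ is $O(m)$ for $d=1$, $O(\log2m)$ for $d=2$, and $O_d(1)$ for $d\ge3$
\citep[Chapter~2]{lp}. The attached edges add at most $2$. By
Lemma~\ref{lem:reduce}(a), $H(P)\le C_dD^2\omega_d(K^{1/d})$, and
Theorem~\ref{thm:euclid} gives the upper bound in Corollary~\ref{cor:K}.

For Theorem~\ref{thm:global}, take instead $m=\lceil4\sqrt d\,n\rceil$. The cells
have diameter $a\le D/(4n)$, so either $La\le\eps/4$ or $\rho a^2\le\eps/16$. In
the first case, take the cell centers as candidates. One of them is
$\eps/2$-optimal.

In the second case, run projected stochastic subgradient descent in each cell
for $q=\lceil32^2(d+1)L^2a^2/\eps^2\rceil$ steps with step size
$a/(L\sqrt{(d+1)q})$. Take a uniformly random iterate $z$ as that cell's
candidate. By \eqref{eq:SG}, $\E\|G\|^2\le(d+1)L^2$. In a cell containing a global
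minimizer $x^\star$, weak convexity and the usual regret bound give
\[
  \E f(z)-f(x^\star)
  \le\E\langle\bar G(z),z-x^\star\rangle+\frac{\rho a^2}2
  \le La\sqrt{\frac{d+1}q}+\frac{\eps}{32}\le\frac\eps{16}.
\]
So some candidate is $\eps/2$-optimal with probability at least $7/8$. Since
$n\le2LD/\eps$, these runs cost
\[
  m^dq\le C_d(LD/\eps)^2n^{d-2}\le C_d(LD/\eps)^2\omega_d(n).
\]
In both cases, finish by applying Corollary~\ref{cor:K} to the $m^d$ candidates,
with fresh samples, accuracy $\eps/2$, and $\delta=1/8$. \qed

\section{Lower Bounds}

\subsection{A testing lemma}

All instances in this appendix have additive Gaussian noise of fixed covariance.

\begin{lemma}
\label{lem:test}
Let $f$ be a random objective with finitely many realizations. Suppose that $f$
and $-f$ are always admissible and that $\osc_Pf>2\eps$. Suppose that, for every
query, the Kullback--Leibler divergence between the responses under $0$ and under
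$f$ has mean at most $a$. Then $T^\star(P;\eps,\delta)\ge c_0\log(1/\delta)/a$.
\end{lemma}

\begin{proof}
Run a correct algorithm with budget $T$ on the objective $0$. By the chain rule,
some realization $f$ has $\mathrm{KL}(\Prob_0\|\Prob_f)\le Ta$. The divergence for
$-f$ is the same. The $\eps$-best candidates for $f$ and for $-f$ form disjoint
sets. One of these sets contains the output with probability at most $1/2$ under
$\Prob_0$, and with probability at least $1-\delta$ under its own objective. Data
processing gives
\[
  Ta\ge\tfrac12\log\frac1{4\delta(1-\delta)}\ge c_0\log\frac1\delta. \qedhere
\]
\end{proof}

\subsection{Theorems~\ref{thm:network} and~\ref{thm:euclid}}

Write $c_e=\mu_e/\ell_e^2$ for a probability vector $\mu$. Truncation reduces
energy, so \eqref{eq:H} becomes
\[
  \frac1H=\max_\mu\ \min_{h:V\to[0,1],\ \osc_Ph=1}\
  \sum_e\mu_e\frac{(\nabla_eh)^2}{\ell_e^2}.
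\]
The vectors $((\nabla_eh)^2/\ell_e^2)_{e\in E}$ form a compact set. Apply the
minimax theorem to its convex hull. This gives finitely many functions $h_i$ and
probabilities $p_i>0$ with
\begin{equation}
  \osc_Ph_i=1,\qquad \sum_ip_i(\nabla_eh_i)^2\le\ell_e^2/H\quad(e\in E).
  \label{eq:dual}
\end{equation}
For Theorem~\ref{thm:network}, take $f=3\eps h_i$ with probability $p_i$, and
$\zeta_e\sim N(0,\sigma^2)$. Lemma~\ref{lem:test} applies with
$a=9\eps^2/(2\sigma^2H)$.

For Theorem~\ref{thm:euclid}, apply \eqref{eq:dual} to the complete graph on $P$.
It says that $u\mapsto(\sqrt{p_i}\,h_i(u))_i$ is $H(P)^{-1/2}$-Lipschitz on $P$.
By Kirszbraun's theorem, this map extends to $\R^d$ with the same constant.
Mollify the extension at a radius small enough that $\osc_Ph_i\ge3/4$ for all
$i$. The resulting $h_i$ have bounded first and second derivatives. The Jacobian
of the map has rank at most $d$, so
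\[
  \sum_ip_i\|\nabla h_i(x)\|^2\le d/H(P)\qquad(x\in\R^d).
\]
For small $\eps$, every $\pm3\eps h_i$ is $(L/\sqrt2)$-Lipschitz and
$\rho$-weakly convex. With noise $N(0,\sigma^2I)$, Lemma~\ref{lem:test} applies
with $a=9d\eps^2/(2\sigma^2H(P))$. Take $\sigma=L$ for \eqref{eq:SG} and
$\sigma=L/\sqrt{2d}$ for \eqref{eq:O}. \qed

\subsection{Corollary~\ref{cor:K} and Theorem~\ref{thm:global}}

The linear objective $f=3\eps x_1/D$ is admissible for $\eps\le LD/3$. By
Lemma~\ref{lem:test} with noise $N(0,L^2I)$, it gives the bound
$c_0(LD/\eps)^2\log(1/\delta)$ whenever $P$ contains two opposite corners. This
settles $d=1$, and also the cases where $K$ or $n$ is bounded in terms of $d$.

Otherwise let $m\ge1$ be an integer, and let $z$ be uniform on
$P_m=\{0,D/m,\dots,D\}^d$. Let $\beta$ be a smooth function supported in the ball
of radius $1/2$ with $\beta(0)=1$. Put $y=m(x-z)/D$ and
\[
  h(x)=\frac{\log(1+\|y\|^2)}{\log(1+m^2/2)}\quad(d=2),
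  \qquad h(x)=\beta(y)\quad(d\ge3).
\]
In both cases $\osc_{P_m}h\ge1$; for $d=2$, use the corner farthest from $z$.
Also $\|\nabla h\|\le C_dm/D$ and $\|\nabla^2h\|\le C_dm^2/D^2$. For $d\ge3$ the
supports for different $z$ have disjoint interiors. For $d=2$ we have
$\sum_z(1+\|y\|^2)^{-1}\le C\log(2m)$. In either case,
\[
  \E\|\nabla h(x)\|^2\le\frac{C_d}{D^2\,\omega_d(m)}\qquad(x\in X).
\]
The objectives $\pm3\eps h$ are admissible if
$m\le c_d\min\{LD/\eps,\,D\sqrt{\rho/\eps}\}$. Lemma~\ref{lem:test} then gives
\[
  T^\star(P;\eps,\delta)\ge c_d(LD/\eps)^2\omega_d(m)\log(1/\delta)
\]
for both $P=P_m$ and $P=X$. Take $m=\lfloor K^{1/d}\rfloor-1$ for
Corollary~\ref{cor:K}, and $m=\lfloor c_d(n-1)\rfloor$ for
Theorem~\ref{thm:global}. \qed

\subsection{Proposition~\ref{prop:stat}}

Let $w=8\eps/\rho$, $X=[0,(K+1)w]$, and $P=\{w,2w,\dots,Kw\}$. Choose a smooth
$\beta:\R\to[0,1]$ supported in $[-1/2,1/2]$, with $\beta(0)=1$ and
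$|\beta'|\le4$. For $1\le j\le K$, define $g_j$ by
\[
  g_j'(x)=2\eps\bigl(1-\beta(x/w-j)\bigr),
\]
and use noise $N(0,L^2)$. Each $g_j$ is $L$-Lipschitz and $\rho$-weakly convex,
and it has $S(jw)=0$. For $i\ne j$, the proximal point of $iw$ is $iw-w/8$, so
$S(iw)=2\eps$. A correct algorithm must therefore identify $j$.

Compare with the objective $2\eps x$. The $K$ perturbations have disjoint
supports up to endpoints, so the divergence after $T$ calls averages at most
$2T\eps^2/(KL^2)$ over $j$. Pinsker's and Jensen's inequalities give
\[
  \frac23\le\frac1K+\sqrt{\frac{T\eps^2}{KL^2}}.
\]
Since $K\ge2$, this implies $T\ge KL^2/(36\eps^2)$. \qed

\end{document}
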